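# Towards Parallel Critical Alert Mining: Cyclic Capped Networks in Polylogarithmic Depth per Bit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Critical alert mining scores a set of alerts by propagating values through a dependency graph, one layer after another. This paper asks how much of that propagation is inherently sequential. The core problem is the *capped system* $p=\min(c,Ap+b)$ with nonnegative rational $A,b,c$. The same equation defines optimal stopping of Markov chains and clearing in financial networks.

We compute its least and greatest solutions, with relative error $2^{-j}$ in every coordinate, by deterministic circuits of size $\mathrm{poly}(N+j)$ and depth $O(j\log^6(N+j))$, where $N$ is the input length. Nothing is assumed about cycles, the spectral radius of $A$, or conditioning. Conversely, $j$ bits of a solution suffice to evaluate Boolean circuits of depth $\Omega(j)$, so exact solution is P-hard. As an application, for fixed $\varepsilon>0$ and explicit piecewise-linear concave propagation rules, critical alerts can be mined on any directed graph with ratio $1-\frac1e-\varepsilon$ by randomized circuits of polynomial size and polylogarithmic depth.

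## 1. INTRODUCTION

Monitoring systems raise far more alerts than operators can inspect. Zong et al. [23] proposed selecting the $k$ alerts whose repair would resolve the most others. They score a candidate set by pushing probabilities through an acyclic alert graph, obtain the ratio $1-\frac1e$ in $O(k|V||E|)$ time, and name distributed monitoring as future work. The score itself is an obstacle to using many processors. Each alert waits for its parents, and if dependencies form cycles, the score is defined only as a fixed point.

We study how much of this waiting is necessary. The central case is the equation
$$p=\min(c,\;Ap+b),\tag{1}$$
with a coordinatewise minimum. It arises in several fields.

**Alert analysis.** Truncating the linear upper bound of [23] at 1 gives (1). This is the union bound, which needs no independence among causes. Every piecewise-linear concave rule for combining causes also reduces to (1).

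**Optimal stopping.** A Markov chain with transition matrix $A$ costs $b_u$ per visit to state $u$, and can be stopped there for the price $c_u$. The optimal expected cost solves (1).

**Financial and queueing networks.** A bank pays the smaller of its debt and its income [8]. A server emits the smaller of its capacity and its arrival rate [16].

The classical method for (1) starts with all variables at their caps and repeatedly releases those that cannot stay there [6, 8]. On the path $p_0=\frac16$, $p_{i+1}=\min(1,(1+\frac1n)p_i)$, it needs about $n$ rounds to get within a factor 2 of $p_n$. To our knowledge, no polylogarithmic-depth algorithm was known for general systems (1), even with a constant approximation factor. Our results are as follows.

(1) We solve every capped system to $j$ bits of relative accuracy in polynomial size and depth $O(j\log^6(N+j))$ (Theorem 2). The matrix may amplify exponentially, and the underlying chain may take exponential time to be absorbed.

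(2) We show that $O(D)$ bits of accuracy decide circuits of depth $D$ (Theorem 1). Reducing the factor $j$ to $j^{1-\eta}$ would therefore give a polynomial parallel speed-up for all sufficiently deep circuits.

(3) We obtain deterministic NC approximation schemes, with inverse-polynomial relative error, for clearing vectors and for optimal stopping of transient or discounted chains with nonnegative data (Corollary 1).

(4) We mine critical alerts with ratio $1-\frac1e-\varepsilon$ in randomized depth $\varepsilon^{-3}\,\mathrm{polylog}(N/\varepsilon)$ (Theorem 3). On arbitrary graphs this covers explicit piecewise-linear concave rules, and concave rules that are NC-computable and at least $2^{-N}$. On acyclic graphs it also covers the rule of [23].

These are complexity results. The total work is a large polynomial, and we make no claim of practical speed.

## 2. PROBLEM DEFINITION

**Alert graphs.** An alert graph is a directed graph $(V,E)$, possibly cyclic, with rational edge weights $f(v,u)>0$ and alert weights $w_u\ge0$. Each alert has a *rule* $g_u:[0,\infty)\to[0,1]$ that is continuous, nondecreasing and concave. For $S\subseteq V$, let $P(S,\cdot)$ be the least solution of
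$$P(S,u)=1\quad(u\in S),\qquad P(S,u)=g_u\Big(\sum_{(v,u)\in E}f(v,u)P(S,v)\Big)\quad(u\notin S).$$
The *noisy-OR* model of [23] has an acyclic graph and $f\le1$, and uses $1-\prod_v(1-f(v,u)P(S,v))$ as the right side for $u\notin S$.

DEFINITION 1. *Let* $\mathsf{Gain}(S)=\sum_u w_uP(S,u)$. *Critical alert mining asks for a set of at most $k$ alerts with the largest gain.*

**Capped systems.** A capped system is (1) with nonnegative rational $A,b,c$. By Tarski's theorem it has a least and a greatest nonnegative solution. Vector inequalities, products and powers are coordinatewise, $\vee$ is the coordinatewise maximum, and $x^+=x\vee0$.

**Parallel model.** Size and depth refer to uniform Boolean circuits of bounded fan-in, and $N$ is the input length. Rational matrices can be inverted exactly in polynomial size and depth $O(\log^2)$ of their encoding length [5].

We first show that accuracy has a price.

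THEOREM 1. *A layered circuit of two-input NAND gates, of depth $D$ and with given input values, can be mapped in logarithmic space to an acyclic capped system with the following property. A designated variable equals 1 if the output is 0, and is at most $1-4^{-D}$ otherwise.*

PROOF. All caps are 1. Let $\gamma_i=3/(4^i+2)$. Represent a bit $x$ in layer $i$ by the value $[x]=1-\gamma_ix$, and keep both $[x]$ and $[\bar x]$. In layer 0 these are constants. For bits $x,y$ of layer $i$, introduce
$$\langle x,y\rangle=\min\Big(1,\frac{[x]+[y]}{2-\gamma_i}\Big)=1-\frac{\gamma_i}{2-\gamma_i}\,xy=1-2\gamma_{i+1}xy .$$
Since $1-xy=\bar x\bar x+x\bar y$, the averages $\frac12(\langle\bar x,\bar x\rangle+\langle x,\bar y\rangle)$ and $\frac12(\langle x,y\rangle+1)$ represent $\mathrm{NAND}(x,y)$ and its complement in layer $i+1$. Finally, $\gamma_D\ge4^{-D}$. □

Circuit evaluation is P-complete [17], so polynomial size and depth $\mathrm{polylog}(N+j)$ are impossible unless P = NC. It also matters that one argument of each minimum is a constant. With gates $\min(p_v,p_w)$ and $\min(1,p_v+p_w)$ one simulates monotone circuits, and then approximation within any factor is P-hard.

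## 3. SOLVING FRAMEWORK

Our main result matches Theorem 1 up to polylogarithmic factors.

THEOREM 2. *For $j\ge1$, the least and the greatest solution of a capped system can be computed, with relative error $2^{-j}$ in every coordinate, in size* $\mathrm{poly}(N+j)$ *and depth* $O(j\log^6(N+j))$.

**Subsolutions.** The *slack* of $p$ is $\sigma(p)=Ap+b-p$. A *subsolution* is a vector with $0\le p\le c$ and $\sigma(p)\ge0$. Subsolutions are closed under $\vee$, convex combinations, and scaling by $t\in[0,1]$. The greatest solution $p^*$ dominates all of them.

LEMMA 1. *Suppose $b>0$. If $p$ is a subsolution and $q\ge0$ satisfies $q\ge\min(c,Aq+b)$, then $p\le q$. In particular, the solution is unique.*

PROOF. Let $t\le1$ be maximal with $tp\le q$. If $t<1$, some $u$ has $q_u=tp_u$ and $p_u>0$. Then $q_u\ge\min(c_u,t(Ap)_u+b_u)>t\min(c_u,(Ap+b)_u)\ge tp_u$, a contradiction. □

**Regular systems.** A system is *$K$-regular* if $b\ge2^{-K}$, $2^{-K}\le c\le1$, and the row sums of $A$ are at most $2^K$. Its solution is at least $2^{-K}$. A *half-solution* is a subsolution $v\ge p^*/2$ whose coordinates are multiples of $2^{-(2K+6)}$.

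We use a standard fact [2, Ch. 6]:

**(M)** If $L$ has nonpositive off-diagonal entries and $Lx>0$ for some $x>0$, then $L^{-1}$ exists and is nonnegative.

For a half-solution $v$, put $R(v)=\{u:v_u<c_u/2\}$. On $R=R(v)$ we have $p^*<c$, so $p^*=Ap^*+b$ there. Hence $(I-A_{RR})p^*_R\ge b_R>0$, and (M) gives
$$(I-A_{RR})^{-1}\ge0.\tag{2}$$

PROPOSITION 1. *A half-solution of a $K$-regular system can be computed in size* $\mathrm{poly}(N+K)$ *and depth* $O(\log^6(N+K))$.

**From one bit to many.** Proposition 1 implies Theorem 2. The appendix reduces the theorem to $K$-regular systems with $K=\mathrm{poly}(N)+O(j)$. If $s$ is a subsolution, the remainder $d=p^*-s$ solves another capped system,
$$d=\min(c-s,\;Ad+\sigma(s)).$$
Start from $s=0$. In each round, compute a half-solution $\hat d$ of this system and replace $s$ by $s+\hat d/2$. Since $s+\hat d$ is a subsolution, $\sigma(s)$ and $c-s$ shrink by at most a factor 2. After $i$ rounds the remainder system is thus $(K+i)$-regular, and $0\le p^*-s\le(3/4)^ip^*$. So $O(j)$ rounds suffice.

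It remains to prove Proposition 1. Section 4 turns any subsolution within a polynomial factor of $p^*$ into a half-solution. Section 5 supplies such subsolutions while eliminating a constant fraction of the variables at a time.

## 4. BOUND AND REFINE ALGORITHM

PROPOSITION 2. *Given a regular system with $n$ variables, an integer $\Lambda\ge2$, and a rational subsolution $s$ with $p^*\le\Lambda s$, algorithm* Refine *finds a half-solution. It uses $O(\log^2(n\Lambda))$ successive matrix inversions on numbers of polynomial length.*

Divide each variable by $s_u>0$, so that $s=\mathbf 1$ and $1\le p^*\le\Lambda$. Replacing $c$ by $\min(c,\Lambda)$ leaves $p^*$ unchanged, so assume $1\le c\le\Lambda$.

We will replace each cap by a smooth penalty. The difficulty is to choose its strength. A weak penalty fails to enforce the cap, while a strong one drains a nearly closed cycle. The correct strengths can differ exponentially between variables. The next lemma finds all of them with one inversion.

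### 4.1 Slack estimation

Let $\sigma_0=\sigma(\mathbf 1)\ge0$ and $L=I+2\,\mathrm{diag}(\sigma_0)-A$. Then $L\mathbf 1=b+\sigma_0>0$, so $G=L^{-1}\ge0$ by (M). Define
$$\kappa_u=1/\max_vG_{vu}.$$

LEMMA 2. *(1) Every subsolution $p$ has $\sigma(p)\le2\Lambda\kappa$. (2) Some vector $z$ with $\frac14\le z\le\frac12$ has $\sigma(z)\ge\kappa/(4n)$.*

PROOF. For all $p$ we have $\sigma(p)=b+2\sigma_0p-Lp$.

(1) Since $0\le p\le\Lambda$,
$$G\sigma(p)=G(b+2\sigma_0p)-p\le2\Lambda\,G(b+\sigma_0)=2\Lambda\mathbf 1 .$$
All terms of $G\sigma(p)$ are nonnegative, so $G_{vu}\sigma(p)_u\le2\Lambda$ for all $u,v$.

(2) We have $0\le G\kappa\le n\mathbf 1$. Put $z=\frac12\mathbf 1-\frac1{4n}G\kappa$. Then $\sigma(z)=\frac12b+\sigma_0(2z-\frac12)+\frac1{4n}\kappa\ge\frac1{4n}\kappa$. □

### 4.2 Upper and lower bounds

Choose an integer $r=O(\log(n\Lambda))$ with $r\ge10$, $(15/16)^r\le1/(32n)$ and $(9/8)^{r-1}\ge2\Lambda$. Consider the equation
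$$\sigma(p)=\kappa\,(p/c)^r.\tag{3}$$

LEMMA 3. *Equation (3) has a solution $p^\circ$ with $\frac78p^*\le p^\circ\le\frac98p^*$.*

PROOF. For the lower bound, let $q=\frac78p^*+\frac18z$. Then $q\le\frac{15}{16}c$, so $\sigma(q)\ge\kappa/(32n)\ge\kappa(q/c)^r$.

For the upper bound, let $q'=\frac98p^*\ge q$, so that $\sigma(q')\le\frac98\sigma(p^*)$. Where $p^*_u<c_u$, the right side is zero. Where $p^*_u=c_u$, Lemma 2 bounds it by $\frac98\cdot2\Lambda\kappa_u\le(9/8)^r\kappa_u$. Hence $\sigma(q')\le\kappa(q'/c)^r$.

Let $\Gamma(p)$ be the vector $x\ge0$ with $x+\kappa(x/c)^r=Ap+b$. The map $\Gamma$ is monotone, and we have shown $\Gamma(q)\ge q$ and $\Gamma(q')\le q'$. Tarski's theorem gives a fixed point between $q$ and $q'$. □

### 4.3 Algorithm Refine

We apply Newton's method to (3), measuring errors against the solution itself as in [10, 11]. The tangent of the penalty at $x$ is
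$$\ell_x(p)=\kappa c^{-r}\big(rx^{r-1}p-(r-1)x^r\big).$$
Let $\mathcal N(x)$ be the solution $p$ of the linear system $\sigma(p)=\ell_x(p)$.

LEMMA 4. *If $p^\circ\le x\le\lambda p^\circ$ and $\lambda\ge\frac r{r-1}$, then $\mathcal N(x)$ exists and $p^\circ\le\mathcal N(x)\le(1-\frac1{2r})\lambda p^\circ$.*

PROOF. The affine map $\ell_x-\sigma$ has matrix $H=I+\mathrm{diag}(r\kappa x^{r-1}c^{-r})-A$. By (3), $Hp^\circ\ge b+(r-1)\sigma(p^\circ)>0$, so $H^{-1}\ge0$. Convexity gives $\ell_x(p^\circ)\le\sigma(p^\circ)$, hence $p^\circ\le\mathcal N(x)$.

Let $\phi(\gamma)=(r-1)\gamma^r/(r\gamma^{r-1}-1)$. We have $\phi(1)=1$, and $\phi'$ has the sign of $\gamma^{r-1}-1$, so $\phi$ increases on $[1,\infty)$. Put $\lambda'=\phi(\lambda)$ and $\gamma=x_u/p^\circ_u\in[1,\lambda]$. Since $\lambda'\ge\phi(\gamma)\ge1$,
$$\ell_x(\lambda'p^\circ)_u=\sigma(p^\circ)_u\big(r\gamma^{r-1}\lambda'-(r-1)\gamma^r\big)\ge\lambda'\sigma(p^\circ)_u\ge\sigma(\lambda'p^\circ)_u .$$
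Thus $\mathcal N(x)\le\lambda'p^\circ$. Finally $\lambda^{r-1}\ge2$, so $\lambda'\le\lambda\frac{r-1}{r-1/2}\le(1-\frac1{2r})\lambda$. □

Refine proceeds as follows.

1. Compute $\kappa$ and set $x=2\Lambda\mathbf 1$.
2. Repeat $\lceil4r\ln(3\Lambda)\rceil$ times: replace $x$ by $\mathcal N(x)$, rounded up to multiples of $\frac1{8r}$.
3. Set $v=\frac45\mathcal N(x)$, without rounding.
4. Undo the scaling by $s$, and return $\frac34v$ rounded down to multiples of $2^{-(2K+6)}$.

**Correctness and complexity.** Initially $p^\circ\le x\le3\Lambda p^\circ$. Since $p^\circ\ge\frac78$, rounding adds at most $p^\circ/(4r)$. By Lemma 4, each pass replaces the bound $\lambda$ by $\max\big(\frac r{r-1},(1-\frac1{4r})\lambda\big)$. After step 2, therefore, $x\le\frac r{r-1}p^\circ$.

It follows that $\mathcal N(x)\ge p^\circ\ge\frac{r-1}rx$, which gives $\sigma(\mathcal N(x))=\ell_x(\mathcal N(x))\ge0$. Also $\frac78p^*\le\mathcal N(x)\le\frac{10}9\cdot\frac98p^*=\frac54p^*$. So $v$ is a subsolution with $v\ge0.7p^*$.

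In the original scale, $\frac34v\ge0.525p^*$ and its slack is at least $2^{-K}/4$. The last rounding lowers the slack by at most $2^K2^{-(2K+6)}$ and the values by at most $p^*/64$. The output is thus a half-solution. The rounding in step 2 keeps all numbers short, and there are $O(r\log\Lambda)$ inversions. This proves Proposition 2.

## 5. LOOP ELIMINATION

Fix a $K$-regular system on a set $V$ of $n$ variables.

### 5.1 Modules and tables

A *module* has a set $\mathcal I$ of inputs with values $y\in[0,1]^{\mathcal I}$, and internal variables that satisfy $p=\min(c,Ap+Ey+b)$. Here $E\ge0$ and $(A,b,c)$ is $K$-regular. Write $\mathsf{Sol}(y)$ for its solution.

A subsolution at $y$ remains one at any larger input, and its multiple by $t\in[0,1]$ is a subsolution at $ty$. So $\mathsf{Sol}$ is monotone, and
$$\mathsf{Sol}(ty)\ge t\,\mathsf{Sol}(y),\qquad\mathsf{Sol}(y\vee y')\le\mathsf{Sol}(y)+\mathsf{Sol}(y').\tag{4}$$
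The second inequality is Lemma 1 with $q=\mathsf{Sol}(y)+\mathsf{Sol}(y')$, because $\min(c,\alpha+\beta)\le\min(c,\alpha)+\min(c,\beta)$ for $\alpha,\beta\ge0$.

Given a *floor* $a\in[2^{-K},1]^{\mathcal I}$, a *probe* is either $a$ or a vector obtained from $a$ by replacing one coordinate $a_z$ with $\max(a_z,2^{-l})$, where $0\le l\le K$. A *table* stores a half-solution at each probe.

LEMMA 5. *From a table with floor $a$, and any rational $y$ with $a/2\le y\le1$, one can read off a subsolution at $y$ that is at least* $\mathsf{Sol}(y)/(4|\mathcal I|+4)$. *One call of* Refine *then gives a half-solution at $y$.*

PROOF. For each input $z$, take a probe $y^z$ with $y_z\le2^{-l}\le2y_z$. Then $y^z\le2y$ and $y\le\bigvee_zy^z$. Take the maximum of the entries at these probes and at $a$, and halve it. This is a subsolution at $y$, and (4) gives the bound. □

For $C\subseteq V$, let $\mathcal M_C$ be the module with inputs $C$ and the original equations on $V\setminus C$. Call its solution $\mathsf{Sol}_C$. The algorithm runs in stages and maintains three objects:

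- a set $C\subseteq V$;
- a subsolution $s\ge2^{-K}$ of the whole system;
- a table for $\mathcal M_C$ with floor $s_C$.

It starts with $C=V$, $s=2^{-K}\mathbf 1$, and a table with no internal variables. When $C=\emptyset$, the single table entry is the desired half-solution. The rest of this section describes one stage.

For $u\in C$ and $y\in[0,1]^C$, define
$$J_u(y)=\mathsf{Sol}_{C\setminus u}(y_{C\setminus u})_u .$$
This is the equilibrium value of $u$ when the other members of $C$ are held fixed. For any subsolution $s'$ of the whole system, its restrictions are subsolutions of the modules. Therefore
$$y\ge s'_C\ \Longrightarrow\ J(y)\ge s'_C.\tag{5}$$

### 5.2 Single-loop elimination

LEMMA 6. *Tables for all modules $\mathcal M_{C\setminus u}$, $u\in C$, with floors $s_{C\setminus u}$, can be built with $O(1)$ successive inversions and calls of* Refine.

PROOF. Treat all $u$ and all probes $y$ in parallel. Let $p=\mathsf{Sol}_{C\setminus u}(y)$, so that $p_u\ge s_u$. Try every value $t=2^is_u/2\le c_u$ with integer $i\ge0$. One of them satisfies $p_u/4\le t\le p_u/2$.

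For each $t$, Lemma 5 gives a half-solution $v$ of $\mathcal M_C$ at the input $(y,t)$. Define $v'$ by keeping $v$ outside $R=R(v)$ and solving the uncapped linear equations on $R$. By (2), $v\le v'\le\mathsf{Sol}_C(y,t)$. Hence $v'$ is a subsolution of $\mathcal M_C$ at $(y,t)$.

For the good value of $t$, let $q=(t/p_u)p$. This is a subsolution of $\mathcal M_{C\setminus u}$ at $y$, with $q_u=t$ and $p/4\le q\le c/2$. Outside $R$ we have $q\le c/2\le v'$, and (2) extends $q\le v'$ to $R$. The inequality for $u$ holds at $q$, so by monotonicity it holds at $(v',t)$. Thus $(v',t)$ is a subsolution of $\mathcal M_{C\setminus u}$ that is at least $p/4$.

Check all candidates $(v',t)$ exactly, take the maximum of those that are subsolutions, and apply Refine. □

### 5.3 Unrolling

For $F\subseteq C$, let $J^F$ be the map that applies $J_u$ in the coordinates $u\in F$ and leaves the others unchanged.

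We represent $m$ iterations of $J^F$ by one module $\mathcal W(F,m)$ with inputs $C$. It has $m$ layers. Each layer contains, for every $u\in F$, a private copy of $\mathcal M_{C\setminus u}$, whose copy of $u$ is the layer's output for $u$. A layer reads its $F$-inputs from the outputs of the preceding layer, or from $y$ if it is the first. It reads its other inputs from $y$. In the solution, layer $i$ outputs the $F$-part of $(J^F)^i(y)$.

LEMMA 7. *If $m$ is a power of two, a table for $\mathcal W(F,m)$ with floor $s_C$ can be built with $\log_2m$ successive calls of* Refine.

PROOF. For $m=1$, concatenate the tables of Lemma 6.

To pass from $m$ to $2m$, let $v$ be the entry at a probe $y$, and let $Y=(J^F)^m(y)$. By (5), $Y\ge s_C$. Let $\hat y$ consist of the last outputs of $v$ on $F$, and of $y$ elsewhere. Then $\hat y\ge Y/2\ge s_C/2$, so Lemma 5 gives a subsolution $v'$ at $\hat y$. The pair $(v,v')$ is a subsolution of $\mathcal W(F,2m)$ at $y$. By (4), it is within a factor $8n+8$ of the solution. Apply Refine. □

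**Collapsing.** Let $s'$ be a subsolution of the whole system. Let $v$ be a subsolution of $\mathcal W(F,m)$ at an input $y\ge s'_C$ with $y_F=s'_F$. Give each variable of $(V\setminus C)\cup F$ the maximum of its value in $s'$ and of all its copies in $v$. The result is a subsolution of $\mathcal M_{C\setminus F}$ at $y_{C\setminus F}$. Indeed, each value in the maximum satisfies its own inequality, and the arguments of that inequality have only increased.

### 5.4 Multi-loop elimination

We now find a large set $F$ on which iteration converges quickly. Let $m$ be the least power of two greater than $Kn$.

**Step 1: raise the floor.** The vectors $Y^i=J^i(s_C)$ are nondecreasing by (5), and lie in $[2^{-K},1]^C$. The sum of the binary logarithms of their coordinates can rise by at most $Kn$. So some $i<m$ has $Y^{i+1}\le2Y^i$.

Take the table entry of $\mathcal W(C,m)$ at $s_C$. Collapsing its first $i$ layers with $s$ gives a subsolution $s^i\ge s$ of the whole system, with $Y^i/2\le s^i_C\le Y^i$. Hence some $i<m$ has $s^{i+1}_C\le4s^i_C$. Pick any such $i$, and put $s'=s^i$ and $a=s'_C$. Then
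$$J(a)\le Y^{i+1}\le2s^{i+1}_C\le8a .$$

**Step 2: bound the interactions.** For each $u\in C$, compute a half-solution $v$ of $\mathcal M_{C\setminus u}$ at $a_{C\setminus u}$, and let $R=R(v)$. We define row $u$ of a nonnegative $C\times C$ matrix $M$ with zero diagonal. If $u\notin R$, the row is zero. Otherwise it is row $u$ of $(I-A_{RR})^{-1}A_{R,C\setminus u}$.

LEMMA 8. *(1) $Ma\le8a$. (2) Let $u\in C$ and $a\le y\le1$. Suppose $q\in\mathbb R_{\ge0}^V$ satisfies $q\le\min(c/2,Aq+b)$ on $(V\setminus C)\cup\{u\}$. Then*
$$(q_u-J_u(y))^+\le\big(M(q_C-y)^+\big)_u .$$

PROOF. (1) The solution $p$ of $\mathcal M_{C\setminus u}$ at $a_{C\setminus u}$ satisfies the uncapped equations on $R$. So $p_R\ge A_{RR}p_R+A_{R,C\setminus u}a_{C\setminus u}$, and (2) gives $(Ma)_u\le J_u(a)\le8a_u$.

(2) Now let $p$ be the solution at $y_{C\setminus u}$, and let $d=(q-p)^+$ on the internal variables. Outside $R$ we have $p\ge v\ge c/2\ge q$, so $d=0$. Wherever $d>0$ we have $p<c$, so the uncapped equation holds. Hence
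$$d_R\le A_{RR}d_R+A_{R,C\setminus u}(q_{C\setminus u}-y_{C\setminus u})^+ ,$$
and (2) gives the claim. □

**Step 3: select $F$.** Label the members of $C$ by distinct binary vectors of length $\lceil\log_2 n\rceil$. Let $F_0$ be the set that a uniformly random affine map into $\mathrm{GF}(2)^5$ sends to zero. Its memberships are pairwise independent, each with probability $\frac1{32}$. Put
$$F=\Big\{u\in F_0:\sum_{v\in F_0}M_{uv}a_v\le a_u/2\Big\}.$$
Given $u\in F_0$, the sum has expectation at most $a_u/4$, by Lemma 8(1) and $M_{uu}=0$. Markov's inequality gives $\mathbb E|F|\ge|C|/64$. Try all $O(n^5)$ maps and keep the largest $F$. Then
$$|F|\ge|C|/64,\qquad M_{FF}\,a_F\le a_F/2 .$$

**Step 4: eliminate $F$.** Let $C'=C\setminus F$, with new floor $a_{C'}$. For each probe $z$ we must approximate $p=\mathsf{Sol}_{C'}(z)$.

Let $y^0$ equal $z$ on $C'$ and $a$ on $F$, and let $y^i=(J^F)^i(y^0)$. By (5), $y^i\ge a$. The vector $q=\frac12(p,z)$ satisfies the hypothesis of Lemma 8(2) for every $u\in F$. The errors $d^i=(q_C-y^i)^+$ vanish on $C'$, so
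$$d^{i+1}_F\le M_{FF}\,d^i_F,\qquad d^0_F\le2^Ka_F .$$
Since $m\ge K$, we get $d^m_F\le a_F\le y^m_F$. Therefore $y^m_F\ge p_F/4$.

Use Lemmas 7 and 5 to compute a half-solution of $\mathcal W(F,m)$ at $y^0$, and collapse it with $s'$. This gives a subsolution $v$ of $\mathcal M_{C'}$ at $z$ with $v_F\ge a_F\vee p_F/8$.

Next compute a half-solution $v'$ of $\mathcal M_C$ at $(z,v_F)$. By (4), $v'\ge p_{V\setminus C}/16$. Replacing $v$ by $v\vee v'$ on $V\setminus C$ keeps it a subsolution, and now $v\ge p/16$. Refine produces the table entry. The next stage starts from $C'$, $s'$ and this table.

**Correctness and complexity.** Each stage restores the three maintained objects and removes at least $1/64$ of $C$, so there are $O(\log n)$ stages. Every module has $O(Kn^3)$ variables and $O(Kn)$ probes. All floors and table entries have $O(K)$ bits per coordinate, so number lengths do not accumulate.

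A stage makes $O(\log(Kn))$ successive calls of Refine, each with $\Lambda=O(n)$. Each call makes $O(\log^2(Kn))$ successive inversions of depth $O(\log^2(N+K))$. The total depth is $O(\log^6(N+K))$ and the size is polynomial. This proves Proposition 1, and with it Theorem 2.

## 6. APPLICATIONS

### 6.1 Clearing and optimal stopping

COROLLARY 1. *For rational data, the following can be computed with relative error $2^{-j}$ in every coordinate, in size* $\mathrm{poly}(N+j)$ *and depth* $O((j+\log N)\log^6(N+j))$:

1. *the least and greatest Eisenberg–Noe clearing vectors, with nonnegative external assets;*
2. *the optimal stopping values $p=\min(c,Ap+b)$ for costs and $p=\max(a,Ap)$ for rewards, where $a,b,c\ge0$ and $A$ is substochastic with spectral radius less than 1.*

PROOF. Clearing vectors are the solutions of $p=\min(\bar p,\Pi^{\mathsf T}p+b)$, with debts $\bar p$, relative liabilities $\Pi$ and external assets $b$. So Theorem 2 covers them, and it covers the cost problem.

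For rewards, let $G=(I-A)^{-1}$ and $h_u=\sum_za_zG_{uz}/G_{zz}$. The term for $z$ is the value of the policy that stops on reaching $z$, so $h\le np$ for a chain with $n$ states. Also $h\ge a$ and $h\ge Ah$, so $h\ge p$. The vector $d=h-p$ solves the capped system
$$d=\min\big(h-a,\;Ad+(h-Ah)\big).$$
Its solution is unique, since any two solutions satisfy $|d-d'|\le A|d-d'|$. Relative error $2^{-j}/n$ in $d$ gives error at most $2^{-j}h/n\le2^{-j}p$. □

### 6.2 Critical alert mining

THEOREM 3. *Suppose one of the following holds:*

- *(a) all rules are piecewise linear and given explicitly with rational data;*
- *(b) all rules have $g_u(0)\ge2^{-N}$, and can be evaluated to $i$ bits on $i$-bit arguments in size* $\mathrm{poly}(N+i)$ *and depth* $\mathrm{polylog}(N+i)$;
- *(c) the instance is in the acyclic noisy-OR model.*

*Then, for $0<\varepsilon\le\frac1{10}$ and in size* $\mathrm{poly}(N/\varepsilon)$:

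1. $\mathsf{Gain}(S)$ *can be computed deterministically with relative error $\varepsilon$ in depth* $\mathrm{polylog}(N/\varepsilon)$;
2. *a randomized circuit of depth* $\varepsilon^{-3}\mathrm{polylog}(N/\varepsilon)$ *finds a $(1-\frac1e-\varepsilon)$-approximate set of critical alerts with probability at least $1-1/N$.*

The proof is in the appendix. Cases (a) and (c) contain maximum coverage, so no constant ratio above $1-\frac1e$ is achievable in randomized polynomial time unless NP ⊆ BPP [12].

## 7. RELATED WORK

**Capped systems.** Equation (1) is a linear complementarity problem with a Z-matrix. The methods of Chandrasekaran [6], Goodman and Massey [16], and Eisenberg and Noe [8] use up to $n$ successive linear solves. Besting et al. [3] compute least clearing vectors in polynomial time in a more general model. For undirected Laplacians, Chen et al. [7] solve the corresponding obstacle problem in near-linear sequential time. Parallel algorithms for positive linear programs [21] do not apply directly, since $I-A$ has mixed signs.

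General Markov decision processes are P-complete [22]. Goldberg and Chen [14] approximate finite-horizon optimal stopping by nested simulation, with additive error and work exponential in $1/\varepsilon$. Theorem 2 gives relative error, an unbounded horizon, and work polynomial in $\log(1/\varepsilon)$.

**Newton's method on monotone systems.** The closest analyses are those of Esparza et al. [10] and Etessami et al. [11], for polynomial systems. The latter use a number of iterations linear in the input length. Lemma 4 adapts their comparison argument. Kiefer et al. [18] place almost-sure extinction of branching processes in NC. Gonzalez [15] treats parallel Newton methods for sequential models.

Penalty methods are standard for stopping problems [13]. What Section 4 adds is the choice of strengths in Lemma 2, which removes the dependence on conditioning. Eliminating a weakly interacting constant fraction of the variables comes from Laplacian solvers [19], and the derandomization by pairwise independence follows Luby [20].

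**Submodular mining.** On acyclic graphs, concave rules give deep submodular functions [4]. Our selection procedure adapts the sample-and-filter approach of [1, 9] to approximate function values. Those papers count rounds of oracle calls, and Theorem 3(1) implements the oracle in small depth.

## 8. CONCLUSION

Up to polylogarithmic factors, capped propagation needs no more parallel time than the number of bits requested, whatever the length of its causal chains or the feedback among them. Theorem 1 indicates that this dependence on accuracy is unavoidable. Two questions remain: how far the total work can be reduced, and whether the result extends to two-player stopping games, which have floors as well as caps.

## Appendix: Proofs

**Reduction of Theorem 2 to regular systems.** Delete the variables with $c_u=0$, and scale $b$ and $c$ so that $c\le1$.

*Least solution.* Let $W$ be the set reachable from $\{u:b_u>0\}$ along edges $v\to u$ with $A_{uv}>0$. Iterating from 0 shows that the least solution $q$ is positive exactly on $W$.

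Let $p$ be the greatest solution of the system restricted to $W$, and let $t\le1$ be maximal with $tp\le q$. If $t<1$, take $u$ with $q_u=tp_u<c_u$. Then
$$q_u=(Aq+b)_u\ge t(Ap+b)_u\ge tp_u .$$
Equality forces $b_u=0$, and $q_v=tp_v$ for every predecessor $v\in W$ of $u$. Following a path back to a vertex with $b>0$ gives a contradiction. So $q=p$ on $W$, and it suffices to compute greatest solutions.

*Greatest solution.* Let $p^\delta\ge p^*$ solve the system with $b+\delta\mathbf 1$ in place of $b$, and let $R=\{u:p^\delta_u<c_u\}$. As in (2), $(I-A_{RR})^{-1}\ge0$. Solving the equations on $R$ gives $p^\delta=\alpha+\delta\beta$, where $\alpha,\beta\ge0$ depend only on $R$.

By Cramer's rule there is $B=\mathrm{poly}(N)$, independent of $R$, with two properties. The entries of $\beta$ and $A\beta+\mathbf 1$ are at most $2^B$. The nonzero entries of $\alpha$ and $\sigma(\alpha)$ have absolute value at least $2^{-B}$.

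Since $\sigma(\alpha)\ge-\delta(A\beta+\mathbf 1)$, any $\delta<2^{-2B}$ forces $\sigma(\alpha)\ge0$. Thus $\alpha$ is a subsolution, and
$$\alpha\le p^*\le p^\delta\le\alpha+2^B\delta .$$
There are finitely many $\alpha$, so letting $\delta\to0$ shows that $p^*$ is one of them. Its nonzero entries are therefore at least $2^{-B}$.

Take $\delta=2^{-(2B+j+3)}$. The perturbed system is $K$-regular with $K=\mathrm{poly}(N)+j$. Compute $p^\delta$ with relative error $2^{-j-1}$ and set the entries below $2^{-B-2}$ to zero. This gives $p^*$ with relative error $2^{-j}$. □

**Proof of Theorem 3(1).** It suffices to achieve relative error $O(\varepsilon)$ in every $P(S,u)$.

(a) A piecewise-linear rule has the form $\beta+\sum_i\min(\gamma_i,\alpha_ix)$ with nonnegative coefficients. Use one variable for each minimum and one, with cap 1, for each alert. Apply Theorem 2.

(b) Let $\delta=2^{-N}$ and $t=1-2\varepsilon$. Concavity gives
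$$g_u(\lambda x)\ge\lambda g_u(x)+(1-\lambda)\delta\qquad(0\le\lambda\le1).\tag{6}$$
So the argument of Lemma 1 applies: the solution $P$ is unique and dominates every subsolution. At $tP$, the argument of each rule is either 0 or lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$.

Cover this range by $\mathrm{poly}(N)/\varepsilon$ points $x_i$ with $x_i\ge(1-\varepsilon)x_{i+1}$. Evaluate a rule $g$ at these points and at 0, from below, with error at most $\varepsilon\delta$. Let $\tilde g\le g$ be the least nondecreasing concave majorant of the computed values. For $x\in[x_i,x_{i+1}]$, put $\rho=x/x_{i+1}\ge1-\varepsilon$. By concavity and (6) with $\lambda=t/\rho$,
$$\tilde g(x)\ge\rho\,g(x_{i+1})-\varepsilon\delta\ge t\,g(x/t)+(\rho-t)\delta-\varepsilon\delta\ge t\,g(x/t).$$
The same bound holds at $x=0$. Hence $tP$ is a subsolution for the rules $\tilde g$, and their greatest solution lies between $tP$ and $P$. Compute it as in (a).

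(c) Let $Y=\lceil\ln(1/\varepsilon)\rceil$ and $t=1-e^{-Y}$. Build a network with a variable for each edge and each alert:
$$z_{vu}=\min\Big(1,-\tfrac1Y\ln\big(1-f(v,u)+f(v,u)e^{-Yy_v}\big)\Big),\qquad y_u=\min\Big(1,\sum_vz_{vu}\Big),$$
with $y_u=1$ on $S$. These rules are nondecreasing, concave and 1-Lipschitz, and power series evaluate them in polylogarithmic depth.

The values $\bar P=1-e^{-Yy}$ satisfy the noisy-OR recursion truncated at $t$. Since $1-\prod(1-ta_i)\ge t\big(1-\prod(1-a_i)\big)$ for $a_i\in[0,1]$, induction in topological order gives $tP\le\bar P\le P$.

The zero values are found by reachability, and the others are at least $2^{-\mathrm{poly}(N)}/Y$. Replacing each rule $g$ by $\min(1,g+\delta)$ changes values by at most $2^{|V|+|E|}\delta$, because the network is acyclic. So (b) applies after padding the input, with $\log(1/\delta)=\mathrm{poly}(N)+O(\log(1/\varepsilon))$. The concave map $y\mapsto1-e^{-Yy}$ does not increase relative error. □

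**Proof of Theorem 3(2).** $\mathsf{Gain}$ is monotone and submodular. For (c) this is shown in [23]. Otherwise, $P$ is the limit of the iteration $P\mapsto\min\big(1,\mathbf 1[u\in S]+g_u(\sum_v f(v,u)P(S,v))\big)$ started at 0. Nonnegative sums and nondecreasing concave functions preserve monotone submodularity in $S$.

Let $n=|V|$ and $\Delta(T\mid S)=\mathsf{Gain}(S\cup T)-\mathsf{Gain}(S)$. Compute a number $\mu$ between the largest singleton gain and twice that gain, and assume $\mu>0$. Then $\mathrm{OPT}\ge\mu/2$, and all gains are at most $n\mu$.

Use the thresholds $\tau=\mu,(1-\varepsilon)\mu,\dots$, ending with the first one below $\varepsilon\mu/k$. Evaluating gains with relative error $\varepsilon^2/(16nk)$ gives every $\Delta$ within $\varepsilon\tau/4$. The batch size $h$ is fixed below.

Start with $S=\emptyset$. For each threshold, set $X=V$ and repeat the following round.

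1. Delete from $X$ every alert whose computed marginal gain is below $\tau$. If $X$ is empty, go to the next threshold.
2. Draw $\mathrm{poly}(N/\varepsilon)$ batches $T$, each consisting of $h$ independent uniform members of $X$.
3. If some batch has computed $\Delta(T\mid S)\ge(1-4\varepsilon)h\tau$, add it to $S$ and call the round *productive*. Otherwise add the batch with the smallest computed value of $\Psi(S\cup T)$, where $\Psi(S)=\sum_{v\in X}\Delta(v\mid S)$.

Stop when the thresholds are exhausted or $\lfloor k/h\rfloor$ batches have been added.

*Unproductive rounds.* At threshold $\tau$, the earlier deletions ensure that all marginal gains are at most $(1+2\varepsilon)\tau$. Exposing a batch one element at a time, submodularity shows that
$$Z=\Delta(T\mid S)/h-\Psi(S\cup T)/|X|$$
has $\mathbb EZ\ge0$. Since $Z\le2\tau$, we get $\Pr[Z\ge-\varepsilon\tau]\ge\varepsilon/3$. With probability at least $1-1/N$, every round draws such a batch.

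In an unproductive round, that batch has $\Delta(T\mid S)\le(1-3\varepsilon)h\tau$, and so $\Psi(S\cup T)\le(1-2\varepsilon)\tau|X|$. The chosen batch then has
$$\Psi(S\cup T)\le(1-\tfrac32\varepsilon)\tau|X|\le(1-\varepsilon)\Psi(S),$$
because $\Psi(S)\ge(1-\varepsilon/4)\tau|X|$. Within one threshold, $\Psi$ starts below $2n\tau$, never increases, and exceeds $\tau/2$ whenever batches are drawn. Over all thresholds, the number of unproductive rounds is therefore at most some $U=O(\varepsilon^{-2}\log^2(n/\varepsilon))$.

*Approximation ratio.* Set $h=\lfloor\varepsilon k/(U+1)\rfloor$. If $h=0$, then $k=O(U/\varepsilon)$ and we run ordinary greedy, whose evaluation errors cost at most $\varepsilon\,\mathrm{OPT}$ in total. Otherwise there are $O(U/\varepsilon)$ rounds.

Since $\mathrm{OPT}-\mathsf{Gain}(S)\le(1+2\varepsilon)k\tau$, a productive round gains at least
$$(1-5\varepsilon)h\tau\ge(1-7\varepsilon)\tfrac hk\big(\mathrm{OPT}-\mathsf{Gain}(S)\big).$$
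If the batch limit is reached, at least $k/h-1-U\ge(1-\varepsilon)k/h$ rounds were productive. The remaining gap is then at most $e^{-(1-8\varepsilon)}\mathrm{OPT}$. If the thresholds are exhausted, the gap is at most $2\varepsilon\mu\le4\varepsilon\,\mathrm{OPT}$. Rescaling $\varepsilon$ by a constant completes the proof. □
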